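\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qa}{\mathcal{Q}^{\alpha}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\stack}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}

\title{Social Optimality of Selfish Control Under Diagonal Dominance: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of a result of Khatana, Wang, Voulgaris, Elia and Hovakimyan on $n$ nonidentical agents that are penalized for deviating from their average. They showed that selfish decentralized control is asymptotically optimal among $\alpha$-column diagonal dominant Youla parameters with bounded diagonal entries, provided the agents' factors are uniformly bounded and $\alpha=o(\sqrt n)$. Our proof uses only the diagonal entries of the closed loop. A single scalar estimate settles both the $\Hinf$ and the scaled $\Htwo$ problem, under the weaker condition $\alpha=o(n)$, which is sharp. In the $\Htwo$ case the bounds on the diagonal entries are taken uniform over the agents, as in the original proof, or of limited growth; some such restriction is necessary. The 2-block versions, still with uniformly bounded factors, need no condition on $\alpha$.
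\end{abstract}

\section{Introduction}
A recurring question in networked control is how much performance is lost when agents do not communicate. Controller design under communication constraints has been studied through spatial invariance~\cite{bamieh} and quadratic invariance~\cite{rotkowitz}, among other structures. In this paper, the agents have separate dynamics and are tied together only by a social cost, which measures how far their outputs are from the population average.

Costs of this kind are typical of Mean Field (MF) games and teams~\cite{lasry,huang}, where each agent usually responds to a precomputed substitute for the average. Voulgaris and Elia~\cite{ve17,ve22} took an input-output view and found classes of problems in which no such signal is needed: every agent may simply minimize its own cost. For nonidentical agents, this was shown to hold asymptotically when the collective map is uniformly bounded.\footnote{This is reference [26] of~\cite{source}; we rely on the account of it given there.} Khatana et al.~\cite{source} then replaced the collective bound by local bounds together with $\alpha$-column diagonal dominance of the Youla parameter, for $\alpha=o(\sqrt n)$.

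The argument in~\cite{source}, the only one we know, has two separate parts. For the $\Hinf$ norm, it truncates the closed loop to a block of $M$ agents, shows that the averaging term is small on that block, and lets $n$ and then $M$ grow. For the $\Htwo$ norm, a second lemma estimates the energy of the entire averaging term.

The present article needs neither matrix estimate. The selfish optimum depends only on the diagonal entries of the closed loop, and subtracting the average changes each of these by $1/n$ times a column sum. This observation (Lemma~\ref{lem:entry}) gives each of the two theorems through one chain of inequalities. The bound on a column sum already occurs within the proof of \cite[Lemma~1]{source}, and the easy direction of each theorem is argued as it is there; we reprove both. That discarding off-diagonal entries does not increase the norms in question is classical~\cite{bhatia}. What is new is to compare the two closed loops on the diagonal alone.

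The shorter argument also proves more. Theorems~\ref{thm:hinf}--\ref{thm:2h2} below correspond to Theorems~1--4 of~\cite{source}, and keep the assumption of uniformly bounded factors. The first two hold for $\alpha=o(n)$, and this rate cannot be improved. The last two hold for every $\alpha$. Two points of interpretation concern \cite[Theorem~2]{source}. Its proof treats the largest of the bounds on the diagonal entries as a constant, and we state the necessary kind of growth restriction explicitly. Also, its assertion that the selfish solution minimizes the social cost for large $n$ has to be understood up to a vanishing error, which is what is proved there and here. Section~\ref{sec:case} shows that the statement is false if either point is ignored.

\subsection{Notations And Definitions}
A system $X(\lambda)=\sum_{k\ge0}X_k\lambda^k$ is stable if its $\Hinf$ norm $\|X\|$, i.e., its $\ell_2$-induced norm, is finite. Its $\Htwo$ norm $\|X\|_2$ is the square root of the sum of the squares of all entries of all the $X_k$. For scalar systems, $\|X\|_2\le\|X\|$. We write $\one$ for the vector of $n\ge2$ ones and $\T:=I-\frac1n\one\one^\top$. Since $\T$ is an orthogonal projection,
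\begin{equation}\label{eq:T}
\|\T X\|\le\|X\|,\qquad \|\T X\|_2\le\|X\|_2 .
\end{equation}
The diagonal part of an $n\times n$ system $X$ is $X^d:=\mathrm{diag}(X_{11},\dots,X_{nn})$. Directly from the definitions,
\begin{equation}\label{eq:d}
\|X^d\|=\max_j\|X_{jj}\|\le\|X\|,\qquad \|X^d\|_2\le\|X\|_2 .
\end{equation}

\begin{definition}
For $\alpha>0$, a stable $n\times n$ system $Q$ is $\alpha$-column diagonal dominant if $\sum_{i\ne j}\|Q_{ij}\|\le\alpha\|Q_{jj}\|$ for every $j$.
\end{definition}

\section{Problem Setup}\label{sec:setup}
We use the model of~\cite{source}. Agent $i=1,2,\dots$ has a scalar disturbance $w_i$ and a scalar regulated output $z_i$. It is described by stable scalar factors $H_i,U_i,V_i$ and a bound $0<\gamma_i<\infty$, none of which depends on $n$. In the Youla--Kucera parametrization~\cite{youla}, the closed loops $w\mapsto z$ of the first $n$ agents are
\begin{equation}\label{eq:phi}
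\Phi=\Phi(Q):=H-UQV .
\end{equation}
Here $H,U,V$ are the diagonal matrices of the factors, and $Q$ is any stable $n\times n$ system. A diagonal $Q$ gives a decentralized controller. The map from $w$ to the deviations $z_i-\frac1n\sum_jz_j$ is
\[
\Psi=\Psi(Q):=\T\Phi(Q).
\]

\begin{assumption}\label{as:bound}
There are constants $\gamma_h,\gamma_u,\gamma_v$ such that $\|H_i\|\le\gamma_h$, $\|U_i\|\le\gamma_u$ and $\|V_i\|\le\gamma_v$ for every $i$.
\end{assumption}

Given $\alpha=\alpha(n)$, let $\Qa$ consist of the $\alpha$-column diagonal dominant $Q$ with $\|Q_{jj}\|\le\gamma_j$ for all $j\le n$. The social and the individual $\Hinf$ problems are, respectively,
\begin{equation}\label{eq:hinf}
\psi^o:=\inf_{Q\in\Qa}\|\Psi\|,\qquad \mu_n:=\inf_{Q\in\Qa}\|\Phi\| .
\end{equation}
As $H,U,V$ are diagonal,
\begin{equation}\label{eq:closed}
Q\in\Qa\ \Longrightarrow\ Q^d\in\Qa\ \text{ and }\ \Phi(Q^d)=\Phi(Q)^d .
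\end{equation}
By~\eqref{eq:d}, the individual problem may therefore be restricted to diagonal $Q$, and it splits into one problem per agent:
\[
\mu_n=\max_{j\le n}m_j,\qquad
m_j:=\inf_{\|q\|\le\gamma_j}\|H_j-U_jqV_j\|\le\gamma_h .
\]
In particular, $\mu^o:=\lim_{n\to\infty}\mu_n=\sup_jm_j$.

For each problem in this article, a \emph{selfish design} is a sequence of diagonal $Z_n\in\Qa$ whose individual cost exceeds the infimum by $o(1)$ as $n\to\infty$. The exact diagonal minimizers used in~\cite{source} are a special case, but we need not assume that they exist.

The following lemma is the only estimate required in this section.

\begin{lemma}\label{lem:entry}
Under Assumption~\ref{as:bound}, for all $Q\in\Qa$ and $j\le n$,
\[
\|\Phi_{jj}-\Psi_{jj}\|\le\varepsilon_j:=\frac{\gamma_h+(1+\alpha)\gamma_j\gamma_u\gamma_v}{n}.
\]
\end{lemma}
\begin{proof}
We have $\Phi_{jj}-\Psi_{jj}=\frac1n\big(H_j-\sum_iU_iQ_{ij}V_j\big)$, and dominance gives $\sum_i\|Q_{ij}\|\le(1+\alpha)\gamma_j$.
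\end{proof}

\begin{theorem}\label{thm:hinf}
Suppose that Assumption~\ref{as:bound} holds and $\alpha=o(n)$. Then
\[
\lim_{n\to\infty}\psi^o=\mu^o,
\]
and every selfish design satisfies $\|\Psi(Z_n)\|\to\mu^o$.
\end{theorem}
\begin{proof}
For $Q\in\Qa$ and $j\le n$, Lemma~\ref{lem:entry} and~\eqref{eq:d} give $m_j\le\|\Phi_{jj}\|\le\|\Psi\|+\varepsilon_j$. Together with~\eqref{eq:T}, this yields
\[
m_j-\varepsilon_j\le\psi^o\le\|\Psi(Z_n)\|\le\|\Phi(Z_n)\| .
\]
As $n\to\infty$ with $j$ fixed, the left side tends to $m_j$ and the right side tends to $\mu^o=\sup_jm_j$. Since $j$ is arbitrary, both middle terms tend to $\mu^o$.
\end{proof}

\subsection{(Scaled) $\Htwo$ Case}
The social and the individual problems are now
\begin{equation}\label{eq:h2}
\psi_2^o:=\inf_{Q\in\Qa}\frac{\|\Psi\|_2}{\sqrt n},\qquad
\mu_2^o:=\inf_{Q\in\Qa}\frac{\|\Phi\|_2}{\sqrt n}.
\end{equation}
By~\eqref{eq:d} and~\eqref{eq:closed}, the individual problem may again be restricted to diagonal $Q$.\footnote{If none of the $U_i,V_i$ is identically zero, every minimizer is diagonal. Indeed, a nonzero $Q_{ij}$ with $i\neq j$ then adds $\|U_iQ_{ij}V_j\|_2^2>0$ to $\|\Phi\|_2^2$.} Put $\gamma_Q:=\max_{j\le n}\gamma_j$ and $\varepsilon:=\max_{j\le n}\varepsilon_j$.

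\begin{theorem}\label{thm:h2}
Under Assumption~\ref{as:bound}, for every $n$ and $\alpha$,
\[
0\le\mu_2^o-\psi_2^o\le\varepsilon=\frac{\gamma_h+(1+\alpha)\gamma_Q\gamma_u\gamma_v}{n}.
\]
Suppose also that $(1+\alpha)\gamma_Q=o(n)$, as is the case when the $\gamma_j$ are uniformly bounded and $\alpha=o(n)$. Then $\psi_2^o-\mu_2^o\to0$, and every selfish design satisfies $\frac1{\sqrt n}\|\Psi(Z_n)\|_2-\psi_2^o\to0$.
\end{theorem}
\begin{proof}
For $Q\in\Qa$, each of the $n$ diagonal entries of $\Phi^d-\Psi^d$ has $\Htwo$ norm at most $\varepsilon$, by Lemma~\ref{lem:entry}. Hence, by~\eqref{eq:closed} and~\eqref{eq:d},
\[
\sqrt n\,\mu_2^o\le\|\Phi^d\|_2\le\|\Psi^d\|_2+\sqrt n\,\varepsilon\le\|\Psi\|_2+\sqrt n\,\varepsilon ,
\]
so $\mu_2^o\le\psi_2^o+\varepsilon$. By~\eqref{eq:T}, $\psi_2^o\le\mu_2^o$, and also $\psi_2^o\le\frac1{\sqrt n}\|\Psi(Z_n)\|_2\le\mu_2^o+o(1)$.
\end{proof}

\begin{remark}
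The estimate in \cite[Lemma~2]{source} tends to zero when $(1+\alpha)\gamma_Q=o(\sqrt n)$. Theorem~\ref{thm:h2} thus covers every case reached by that argument, including growing $\gamma_j$. Theorem~\ref{thm:hinf} needs no growth condition on the $\gamma_j$, because its proof looks at one agent at a time.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:hinf} uses only the triangle inequality, submultiplicativity, and the induced-norm parts of~\eqref{eq:T} and~\eqref{eq:d}. It therefore applies unchanged to time-varying linear systems with the $\ell_2$-induced norm, an extension noted in \cite[Remark~2]{source}.
\end{remark}

\section{2-Block Problems}\label{sec:2block}
In this section, $Q$ is penalized in the cost. The cost then bounds the column sums by itself, so dominance plays no role. To treat both norms together, let $|X|$ denote either $\|X\|$ or $\frac1{\sqrt n}\|X\|_2$, and set
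\[
J(Q):=\left|\stack{\Psi}{Q}\right|,\qquad L(Q):=\left|\stack{\Phi}{Q}\right| .
\]
Let $\psi$ and $\mu$ be the infima over $\Qa$ of the social cost $J$ and the individual cost $L$. By~\eqref{eq:T}, applied to the first block, $J\le L$. Moreover,
\begin{equation}\label{eq:d2}
\left|\stack{X^d}{Y^d}\right|\le\left|\stack{X}{Y}\right| .
\end{equation}
For the $\Htwo$ norm this is clear. For the $\Hinf$ norm, the left side is the largest of the norms of the $2\times1$ submatrices $[X_{jj}\ \ Y_{jj}]^\top$. Thus $L(Q^d)\le L(Q)$, and selfish designs exist.

\begin{lemma}\label{lem:2block}
Under Assumption~\ref{as:bound}, for either norm and for all $n$, $\alpha$ and $\gamma_j$,
\[
0\le\mu-\psi\le\frac{\gamma_h(1+\gamma_u\gamma_v)}{\sqrt n}.
\]
Every selfish design satisfies $J(Z_n)-\psi\to0$.
\end{lemma}
\begin{proof}
Let $Q\in\Qa$ and $E:=\Phi^d-\Psi^d$, so that $E_{jj}=\frac1n\sum_i\Phi_{ij}$. By the Cauchy--Schwarz inequality, $\|E_{jj}\|\le\|\Phi\|/\sqrt n$ and $\|E_{jj}\|_2^2\le\frac1n\sum_i\|\Phi_{ij}\|_2^2$. In either norm, therefore,
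\[
\sqrt n\,|E|\le|\Phi|\le\gamma_h+\gamma_u\gamma_v|Q|\le\gamma_h+\gamma_u\gamma_vJ(Q).
\]
By~\eqref{eq:closed} and~\eqref{eq:d2},
\[
\mu\le L(Q^d)\le J(Q)+|E|\le J(Q)+\frac{\gamma_h+\gamma_u\gamma_vJ(Q)}{\sqrt n}.
\]
Take the infimum over $Q$ and use $\psi\le\mu\le L(0)\le\gamma_h$. Finally, $\psi\le J(Z_n)\le L(Z_n)=\mu+o(1)$.
\end{proof}

The proof used only that $\Qa$ contains $0$ and is closed under $Q\mapsto Q^d$. The lemma therefore also holds when the infima are taken over all stable $Q$.

\subsection{$\Hinf$ Case}
Take $|X|=\|X\|$, and write $\psi^o$ and $\mu_n$ for $\psi$ and $\mu$. By~\eqref{eq:d2},
\[
\mu_n=\max_{j\le n}\ \inf_{\|q\|\le\gamma_j}\left\|\stack{H_j-U_jqV_j}{q}\right\|\le\gamma_h .
\]
This sequence is nondecreasing, so it has a limit $\mu^o$.

\begin{theorem}\label{thm:2hinf}
Under Assumption~\ref{as:bound}, for arbitrary $\alpha$ and $\gamma_j$, the 2-block $\Hinf$ problem satisfies $\lim_{n\to\infty}\psi^o=\mu^o$. The social cost of every selfish design tends to $\mu^o$.
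\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:2block} with $\mu_n\to\mu^o$.
\end{proof}

\subsection{$\Htwo$ Case}
Take $|X|=\frac1{\sqrt n}\|X\|_2$, and write $\psi_2^o$ and $\mu_2^o$ for $\psi$ and $\mu$.

\begin{theorem}\label{thm:2h2}
Under Assumption~\ref{as:bound}, for arbitrary $\alpha$ and $\gamma_j$, the 2-block $\Htwo$ problem satisfies $\lim_{n\to\infty}(\psi_2^o-\mu_2^o)=0$. The social cost of every selfish design is $\psi_2^o+o(1)$.
\end{theorem}
\begin{proof}
This is Lemma~\ref{lem:2block} for the scaled $\Htwo$ norm.
\end{proof}

\section{Case Study}\label{sec:case}
Here, we test the hypotheses of Theorems~\ref{thm:hinf} and~\ref{thm:h2} on two explicit ensembles. All costs are those of Section~\ref{sec:setup}. The proofs above do not depend on this section.

\emph{The rate $\alpha=o(n)$ is sharp.} Let $H_i=U_i=V_i=1$ and $\gamma_i=\frac12$. If $\|q\|\le\frac12$, then $\|1-q\|\ge\|1-q\|_2\ge\frac12$, with equality only for $q=\frac12$. So $\mu^o=\mu_2^o=\frac12$, and the selfish $\Htwo$ solution is $Q=\frac12I$, for which $\Psi=\frac12\T$. Now put
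\[
t:=\min\Big\{1,\frac{\alpha}{n-1}\Big\},\qquad Q:=\frac{1+t}2\,I-\frac t2\,\one\one^\top .
\]
The diagonal entries of $Q$ equal $\frac12$ and the others equal $-\frac t2$, so $Q\in\Qa$. Since $\Psi=\frac{1-t}2\T$, we get
\[
\mu^o-\psi^o\ge\frac t2,\qquad \mu_2^o-\psi_2^o\ge\frac t2 .
\]
Both theorems therefore fail for every sequence $\alpha$ that is not $o(n)$. As $t>0$, this $Q$ also strictly outperforms the selfish solution for every $n$, so selfish optimality is only asymptotic.

The same example explains the rate in~\cite{source}. For $\alpha\le n-1$,
\[
\frac1{\sqrt n}\Big\|\frac1n\one\one^\top\Phi\Big\|_2=\frac{1+\alpha}{2\sqrt n}.
\]
Hence $o(\sqrt n)$ is the exact threshold for \cite[Lemma~2]{source}, although not for the theorem deduced from it. The simulations in~\cite{source}, with the exponent $0.6$, were read there as evidence that the theorems are tight. They evaluate particular perturbed controllers rather than the infimum, so they do not conflict with our results.

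\emph{The growth of $\gamma_j$ must be restricted in Theorem~\ref{thm:h2}.} Let $\alpha=1$, $H_i=V_i=1$ and $U_i=\lambda-a_i$, where $a_i=1/(i+1)$. Assumption~\ref{as:bound} holds with $\gamma_u=\frac32$. Every $Q$ gives $\Phi_{jj}(a_j)=1$, so $\|\Phi_{jj}\|_2^2\ge1-a_j^2\ge\frac34$ by the Cauchy--Schwarz inequality. Thus $\mu_2^o\ge\sqrt3/2$, whatever the $\gamma_j$ are.

For each $n$, choose polynomials $p_1,\dots,p_n$ with $p_j(a_i)=\delta_{ij}$ for $i\le n$. Then $R_{ij}:=(\delta_{ij}-p_j)/U_i$ is a polynomial. Every entry in column $j$ of $\Phi(R)$ equals $p_j$, so $\Psi(R)=0$. Choose a positive nondecreasing sequence $B_n$ with $\sum_i\|R_{ij}\|\le B_n$ for all $j\le n$, and set $\gamma_j:=3B_{j^2}$. The polynomial $s_N:=\frac1N\sum_{k=0}^{N-1}\lambda^k$ has $\|s_N\|=1$ and $\|s_N\|_2=1/\sqrt N$.

Let $Q$ be $R+2B_ns_NI$ with the columns $j<\sqrt n$ replaced by zero. For $j\ge\sqrt n$,
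\[
\sum_{i\ne j}\|Q_{ij}\|\le B_n\le\|Q_{jj}\|\le3B_n\le\gamma_j ,
\]
so $Q\in\Qa$. For these $j$, column $j$ of $\Psi$ is $-2B_nU_js_N$ times column $j$ of $\T$, and has $\Htwo$ norm at most $3B_n/\sqrt N$. The other columns of $\Psi$ are columns of $\T$, of norm at most $1$, and there are fewer than $\sqrt n$ of them. Letting $N\to\infty$ gives $\psi_2^o\le n^{-1/4}$, so $\psi_2^o-\mu_2^o$ does not tend to zero.

\section{Concluding Remarks}
The asymptotic social optimality of selfish control under diagonal dominance follows from comparing the individual and the social closed loops on their diagonals. For uniformly bounded factors, this proves the $\Hinf$ result in the sharp range $\alpha=o(n)$, and the scaled $\Htwo$ result in the same range when the $\gamma_j$ are uniformly bounded. When the Youla parameter is itself penalized, the comparison gives an $O(1/\sqrt n)$ gap with no dominance condition.

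\end{document}
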